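# Skeletal Points in d Dimensions: Factor O(d²) for Fixed MinPts, and Ω(d²/log d) unless NP Is in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** The skeletal points of a data set are a smallest set of core points whose region queries retrieve all of its clusters. Yeganeh et al. approximated them within a factor of 6 in the plane and asked for the smallest possible factor. In dimension $d$ the factor of their algorithm is exponential in $d$. We determine the smallest factor, up to $O(\log d)$, for algorithms whose running time is polynomial in both the number of points and the dimension, for fixed MinPts and under a standard complexity assumption. We give a deterministic algorithm with factor $O(d^2+\log \mathit{MinPts})$. We prove that, for some constant $c>0$, the factor $c\,d^2/\log d$ is impossible unless NP has quasi-polynomial time algorithms. The hardness holds for a single cluster of core points, and hence for minimum dominating set in unit ball graphs. We also prove, unconditionally, that $n$ points that are all core need $\Theta(d^2 n/\mathit{MinPts})$ skeletal points in the worst case. All results hold for the Euclidean norm and for the maximum norm.

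**Keywords:** Density Based Clustering, Skeletal Points, Unit Ball Graphs, Approximation Algorithms, Hardness of Approximation.

## I. INTRODUCTION

A density based clustering algorithm such as DBSCAN [2] explores a data set through region queries. Given a radius $\varepsilon$, the query at a data point $p$ returns the set $N(p)$ of data points at distance at most $\varepsilon$ from $p$. We call these the neighbors of $p$, and we say that $p$ covers them. The point $p$ is a *core point* if $|N(p)|\ge \mathit{MinPts}$. Any other point covered by a core point is a *border point*, and the remaining points are noise.

DBSCAN fires a query at every point, although far fewer queries may retrieve everything. Wang and Hamilton [3] gave a name to the best choice.

**Definition 1 (Skeletal Points [3]):** A *cover* is a set of core points that covers every core point and every border point. A set of *skeletal points* is a cover of minimum size. This size is denoted by OPT.

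When all points are core, this is a minimum dominating set in a unit ball graph.

Throughout, the data set consists of $n$ points of $\mathbb{R}^d$ with rational coordinates, and repeated points are allowed. Every statement holds for both the Euclidean norm and the maximum norm. The dimension is part of the input, so *polynomial time* means that neither the exponent nor the leading constant depends on $d$.

### A. Motivation

Yeganeh et al. [1] studied a generic algorithm that never queries a point which has already been retrieved. They showed that its factor in the plane is at most 6, and they closed by asking for the smallest achievable factor.

For each fixed dimension there is an approximation scheme [6], but the exponent of its running time is exponential in $d$. Data sets have many attributes, so the dependence on $d$ matters. Three guarantees are standard in polynomial time:

- $2^{O(d)}$, from the generic algorithm;
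- $1+\ln n$, from greedy set cover [8];
- $O(d\log(d\cdot\mathrm{OPT}))$, from rounding with nets [9], [10].

Only the first is independent of the size of the data set. We ask how fast the best such guarantee must grow with the dimension.

### B. Our Contribution

The answer is quadratic, up to one logarithmic factor.

1. A deterministic polynomial time algorithm has factor $O(d^2)$ when all points are core, and factor $O(d^2+\log \mathit{MinPts})$ in general (Theorems 2 and 3).
2. Among data sets in which all points are core, the worst ratio of OPT to $n/\mathit{MinPts}$ is $\Theta(d^2)$. So is the integrality gap of the covering linear program (Theorem 4).
3. For some $c>0$ and every fixed MinPts, no polynomial time algorithm has factor $c\,d^2/\ln d$ for all large $d$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ (Theorem 5).

The third result is the main one. We know of no earlier hardness bound for this problem that is superlinear in $d$. It starts from the set systems of Pach and Tardos [12] and of Kupavskii, Mustafa and Pach [13], which have large integrality gaps. We turn that gap into computational hardness while losing only its logarithm.

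The first result is assembled from standard tools. It bounds the size of the cover, not the number of queries spent in finding it, and it gives no improvement in the plane.

## II. APPROXIMATION FACTOR OF THE GENERIC ALGORITHM

On a set of core points, the generic algorithm of [1] repeatedly selects a random point that is not yet covered. Its output covers the set, and the selected points are pairwise more than $\varepsilon$ apart. Both properties hold for any order of selection. The facts in this section are well known, and we record them because they are used later.

**Lemma 1:** A ball of radius $b$ in $\mathbb{R}^d$ contains at most $(1+2b/a)^d$ points that are pairwise more than $a$ apart.

*Proof:* The balls of radius $a/2$ around these points are disjoint and lie in a ball of radius $b+a/2$. Compare volumes. ∎

**Lemma 2:** In time $2^{O(\ell)}$ one can find at least $e^{\ell/18}$ vectors in $\{-1,1\}^\ell$ such that any two differ in at least $\ell/3$ coordinates.

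*Proof:* Pick vectors one at a time, and discard all vectors that differ from the picked one in fewer than $\ell/3$ coordinates. By Hoeffding's inequality, each step removes at most $2^\ell e^{-\ell/18}$ vectors. ∎

**Theorem 1:** On data sets in which all points are core, the worst expected factor of the generic algorithm is between $e^{d/18}/2$ and $3^d$.

*Proof:* By Lemma 1, each skeletal point covers at most $3^d$ selected points.

For the lower bound, take the origin and the $k\ge e^{d/18}$ vectors of Lemma 2 with $\ell=d$. Let $\mathit{MinPts}=1$ and let $\varepsilon$ be the common norm of these vectors. Then OPT $=1$, and the vectors are pairwise more than $\varepsilon$ apart. With probability $k/(k+1)\ge1/2$ the origin is not selected first, and then all $k$ vectors are selected. ∎

## III. AN O(d²)-APPROXIMATION ALGORITHM

Scale the data so that $\varepsilon=1$. A *fractional cover* of a point set $P$ is a weight function $x:P\to\mathbb{Q}_{\ge0}$ with $x(N(p)\cap P)\ge1$ for every $p\in P$. Let $\mathrm{LP}(P)$ be the least total weight of a fractional cover. An optimal fractional cover can be found by linear programming.

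We use two known facts.

* **Greedy bound [8].** Suppose every element belongs to at most $\Delta$ sets of a family. Repeatedly taking the element that hits the most remaining sets gives a hitting set of size at most $1+\ln\Delta$ times the weight of any fractional hitting set.
* **Trace bound.** Balls of radius 1 cut at most $(2k+1)^{d+1}$ different subsets out of $k$ points of $\mathbb{R}^d$. Euclidean balls have VC-dimension $d+1$ [22], so for them this follows from Sauer's lemma [23]. For the maximum norm, an interval of fixed length sliding along one axis meets at most $2k+1$ different subsets, and there are $d$ axes.

Algorithm 1 first moves the weight onto a set that has only $2^{O(d)}$ points near any location. By the trace bound, each of these points then lies in only $2^{O(d^2)}$ different neighborhoods, and the greedy bound takes the logarithm of this number.

**Algorithm 1: Rounding a fractional cover**

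```
Input:  a point set P and a fractional cover x of P
Output: a set S ⊆ P that covers P

 1  Roots ← output of the generic algorithm on P with radius 2
 2  Assign each point to a root within distance 2; this partitions P into cells
 3  S ← ∅;  Q ← ∅
 4  foreach cell C, with root r, do
 5      if x(C) > 7^d then
 6          Run the generic algorithm with radius 1 on the points of P
            within distance 3 of r, and add its output to S
 7      else
 8          Thin the weights of C by Lemma 3, and add their new support to Q
 9  Sets ← the different sets N(p) ∩ Q, for the points p not covered by S
10  Add a greedy hitting set of Sets to S
```

(Lines 1–2) The points are divided into cells whose roots are pairwise more than 2 apart. Here and in line 6 the generic algorithm scans the points in input order, so no randomness is used.

(Lines 4–8) A cell of weight more than $7^d$ is called *heavy*. Its weight pays for covering all points near it. Every other cell is *light*, and its weight is moved onto few of its points.

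(Lines 9–10) Points with the same neighbors in $Q$ are treated as one, and these are covered greedily.

**Lemma 3:** Suppose we are given points of $\mathbb{R}^d$ with nonnegative rational weights of total $\mu$, and a list of balls of radius 1. In deterministic polynomial time one can find new nonnegative weights of total $\mu$, supported on at most $2^{64d}$ of the points, such that the weight of every listed ball changes by at most $2\cdot256^{-d}\mu$.

*Proof:* Suppose that the current support has $k>2^{64d}$ points. Draw $s=\lceil\sqrt k\rceil$ points independently, with probabilities proportional to the weights, and give each draw the weight $\mu/s$.

Call a subset of the support *bad* if its weight changes by more than $\mu k^{-1/8}$. By Hoeffding's inequality, a fixed subset is bad with probability at most $2e^{-2k^{1/4}}$. Among the different subsets cut out by the listed balls, the expected number of bad ones is therefore at most
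$$2(2k+1)^{d+1}e^{-2k^{1/4}}\le e^{(\log_2k)^2-2k^{1/4}}<1 .$$
Here we used $d<(\log_2k)/64$ and $k>2^{64}$.

Fix the draws one at a time so that the conditional expectation does not increase. It is a sum of binomial tail probabilities over at most as many subsets as there are listed balls, so it can be computed in polynomial time. At the end none of these subsets is bad.

Repeat this round until the support has at most $2^{64d}$ points. Each round divides $k$ by at least 256, so $k^{-1/8}$ at least doubles from one round to the next. In the last round it is less than $256^{-d}$. The changes therefore add up to at most $2\cdot256^{-d}\mu$. ∎

In line 8 the listed balls are those centered at the points of $P$.

**Theorem 2:** Algorithm 1 runs in deterministic polynomial time and returns a set that covers $P$ and has size at most $200d^2\,x(P)$. In particular, its factor is $200d^2$ when all points are core and $x$ is optimal.

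*Proof:* Consider a heavy cell $C$. By Lemma 1, line 6 adds at most $7^d<x(C)$ points. Every point with a neighbor in $C$ is within distance 3 of the root of $C$, so line 6 covers it.

Let $p$ be a point that is still uncovered at line 9. All its neighbors lie in light cells. The roots of these cells are within distance 3 of $p$, so by Lemma 1 there are at most $4^d$ of them. If $x'$ denotes the thinned weights, then
$$x'(N(p)\cap Q)\ge1-4^d\cdot2\cdot256^{-d}\cdot7^d\ge\tfrac12 .$$
So $2x'$ is a fractional hitting set of *Sets*. Its weight is twice the total weight of the light cells.

Now fix $q\in Q$. A member of *Sets* that contains $q$ consists of points of $Q$ within distance 2 of $q$. The roots of their cells are within distance 4 of $q$, so there are at most $5^d$ such cells. Together these cells contain at most $5^d2^{64d}$ points of $Q$. By the trace bound, $q$ belongs to at most
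$$(2\cdot5^d2^{64d}+1)^{d+1}\le2^{68d(d+1)}$$
members of *Sets*.

By the greedy bound, the number of points added in line 10 is at most $2(1+48d(d+1))\le200d^2$ times the weight of the light cells. Adding the cost of the heavy cells proves the size bound. Each line takes polynomial time, and $\mathrm{LP}(P)\le\mathrm{OPT}$ gives the last claim. ∎

### A. Data Sets with Border Points

**Theorem 3:** For arbitrary data sets, skeletal points can be approximated within a factor $O(d^2+\log \mathit{MinPts})$ in deterministic polynomial time.

*Proof:* Let $P$ be the set of core points. The skeletal points cover $P$, so Theorem 2 covers $P$ with at most $200d^2\cdot\mathrm{OPT}$ core points.

Consider the border points covered by one core point. By Lemma 1, the generic algorithm covers them with at most $3^d$ of their own number. Each of these has fewer than MinPts neighbors. So a core point covers at most $3^d\cdot \mathit{MinPts}$ border points. By the greedy bound, we can cover all border points with at most $(1+d\ln3+\ln \mathit{MinPts})\cdot\mathrm{OPT}$ further core points. ∎

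## IV. LOWER BOUNDS

We work with hitting set instances. An instance has a set of *candidates* and a family of nonempty sets of candidates, called *targets*. Let $\tau$ be the least number of candidates that hit every target.

### A. A Set System That Is Costly to Hit

Fix an even integer $h\ge8$, and let
$$W=\{1,\dots,h\}\times\{1,\dots,h\}\times\{0,1\}^h,\qquad |W|=h^22^h .$$
A *range* is specified by $2h$ strings $x^1,y^1,\dots,x^h,y^h\in\{0,1\}^h$. It consists of all $(i,j,w)\in W$ such that
$$w\text{ agrees with }x^i\text{ in positions }1,\dots,j,\quad\text{and with }y^i\text{ in positions }j,\dots,h. \tag{1}$$
For each pair $(i,j)$, the range has one element if $x^i_j=y^i_j$ and none otherwise. Call a range *large* if it has at least $h^2/2$ elements.

For a single $i$ this is a binary version of the rectangles of Pach and Tardos [12]. Taking a union over many copies is the idea of [13]. We include a short proof of the property we need.

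**Lemma 4:** Every $Z\subseteq W$ with $|Z|\le|W|/4$ is disjoint from some large range.

*Proof:* Let $Z_{ij}=\{w:(i,j,w)\in Z\}$. Define a map $\phi_{ij}$ on $\{0,1\}^h$ as follows. Let $w'$ be $w$ with bit $j$ flipped. If $w$ or $w'$ belongs to $Z_{ij}$, put $\phi_{ij}(w)=w'$. Otherwise put $\phi_{ij}(w)=w$. This map is a bijection, and it moves at most $2|Z_{ij}|$ strings.

For each $i$, choose $y^i$ uniformly at random. Apply $\phi_{i1},\dots,\phi_{ih}$ to it in this order, and call the result $x^i$. Let $F$ be the range specified by these strings.

Just before step $j$, the current string is
$$w=(x^i_1,\dots,x^i_{j-1},y^i_j,\dots,y^i_h).$$
If step $j$ flips its bit, then $x^i_j\ne y^i_j$, and $F$ has no element for $(i,j)$. Otherwise the element of $F$ for $(i,j)$ is $(i,j,w)$, and $w\notin Z_{ij}$. So $F$ is always disjoint from $Z$.

The maps are bijections, so $w$ is uniformly distributed. Step $j$ therefore flips with probability at most $2|Z_{ij}|/2^h$, and
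$$\mathbb E|F|\ge h^2-2|Z|/2^h\ge h^2/2 .$$
Some outcome is thus a large range. ∎

### B. From Set Systems to Data Sets

Let $t\in\{1,2\}$ and $\nu\ge1$. A *$(t,\nu)$-instance* has $t$ *sides*, each with $\nu$ *variables*. Its candidates are all pairs of a variable and an element of $W$. It has at least one target, and each target has the form
$$\bigcup_{\sigma=1}^{t}\{v_\sigma\}\times F_\sigma ,$$
where $v_\sigma$ is a variable of side $\sigma$ and $F_\sigma$ is a large range.

**Lemma 5:** Let $r=4ht$ and $M=\nu2^h$. In a $(t,\nu)$-instance one can assign a vector $\alpha\in\{0,\dots,M\}^r$ to each candidate, and a vector $\beta\in\{0,\dots,M\}^r$ to each target, so that the candidate belongs to the target exactly when $\alpha\le\beta$ in every coordinate.

*Proof:* Number the variables of each side from $0$ to $\nu-1$. Let $\mathrm{bin}(x)$ be the value of a string read with its first bit most significant. Let $\mathrm{rev}(y)$ be the value of a string read with its last bit most significant.

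We use one block of four coordinates for each pair $(\sigma,i)$. For a target, let $x^i,y^i$ be strings specifying $F_\sigma$, and put
$$X=v_\sigma2^h+\mathrm{bin}(x^i),\qquad Y=\mathrm{rev}(y^i).$$
The block $(\sigma,i)$ of $\beta$ is $(X,M-X,Y,M-Y)$.

Consider a candidate $(v,(i,j,w))$ of side $\sigma$. The conditions that $v_\sigma=v$ and that $x^i$ starts with $w_1,\dots,w_j$ say that $X$ lies in an interval $[X_1,X_2]$. The condition that $y^i$ ends with $w_j,\dots,w_h$ says that $Y$ lies in an interval $[Y_1,Y_2]$. Both intervals depend only on the candidate.

Let the block $(\sigma,i)$ of $\alpha$ be $(X_1,M-X_2,Y_1,M-Y_2)$, and let its other blocks be zero. The claim follows from (1). ∎

In a data set, a point that stands for a target can itself be selected. The next lemma makes this useless by placing many copies of all targets far from one another. By Lemma 2, this costs only a logarithmic number of extra dimensions.

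**Lemma 6:** From a $(t,\nu)$-instance with $\nu\le2^h$ one can construct, in time $2^{O(h^2)}$, a radius $\varepsilon$ and a data set in $\mathbb{R}^{50h}$ with the following properties. Let $G=t\nu|W|$ be the number of candidates. The data set has one point for each candidate and $G$ groups of points, each group having one point for each target.

1. Any two candidate points are neighbors.
2. A candidate point and a target point are neighbors exactly when the candidate belongs to the target.
3. Points of different groups are not neighbors.

Consequently, the least number of data points that cover the data set is $\tau$.

*Proof:* We have $G\le2h^22^{2h}\le2^{3h}$. Put $\ell=38h$, so that $e^{\ell/18}\ge G$. Give each group its own vector $g\in\{-1,1\}^\ell$ from Lemma 2. Take $r$, $M$ and the vectors $\alpha,\beta$ from Lemma 5.

*Maximum norm.* Let $\varepsilon=M$. Place a candidate at $(\alpha,0)$, and place the copy of a target in group $g$ at $(\beta-M\mathbf 1,Mg)$. We have $|\alpha_k-\beta_k+M|\le M$ exactly when $\alpha_k\le\beta_k$, which gives property 2. Candidate points are within distance $M$ of each other. Points of different groups are at distance $2M$.

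*Euclidean norm.* For a candidate and a target define
$$a=\big((r+1)^{\alpha_1},\dots,(r+1)^{\alpha_r},\,1\big),\qquad
b=\big(-(r+1)^{-\beta_1},\dots,-(r+1)^{-\beta_r},\,r+\tfrac12\big).$$
The sum $\sum_k(r+1)^{\alpha_k-\beta_k}$ is at most $r$ if $\alpha\le\beta$, and at least $r+1$ otherwise. So $\langle a,b\rangle\ge1/2$ if the candidate belongs to the target, and $\langle a,b\rangle\le-1/2$ if it does not.

Let $B=(r+1)^{M+1}$, which bounds the norms of all vectors $a$ and $b$, and let $\eta=1/(2B^2)$. For each target choose a rational number $z$ with
$$B^2-\eta/2\le\|b\|^2+z^2\le B^2 .$$
Place a candidate at $(\eta a,0,0)$, and place the copy of a target in group $g$ at $(b,z,Bg)$. Their squared distance is
$$\eta^2\|a\|^2-2\eta\langle a,b\rangle+\|b\|^2+z^2+\ell B^2 .$$
Since $\eta^2\|a\|^2\le\eta/2$, this is at most $(\ell+1)B^2-\eta/2$ if the candidate belongs to the target. Otherwise it is at least $(\ell+1)B^2+\eta/2$. Property 2 therefore holds for any positive rational $\varepsilon$ with
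$$(\ell+1)B^2-\eta/2\le\varepsilon^2\le(\ell+1)B^2 .$$
Candidate points are within distance $2\eta B\le1<\varepsilon$ of each other. Points of different groups have squared distance at least $4\ell B^2/3>\varepsilon^2$.

*Size.* Both constructions use at most $8h+2+38h\le50h$ coordinates, and we pad with zeros. There are at most $\nu^22^{4h^2}$ targets, and every number needs only $2^{O(h)}$ bits. This gives the time bound.

*The optimum.* A hitting set is nonempty, so by properties 1 and 2 it covers the data set. Conversely, suppose that fewer than $\tau$ points cover the data set. Since $\tau\le G$, some group contains none of them. By property 3, that group is covered by candidate points alone. These candidates form a hitting set of size less than $\tau$, a contradiction. ∎

In this data set every target point has a candidate neighbor, and the candidate points are mutual neighbors. So it is a single cluster whenever all its points are core.

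### C. The Largest Possible Number of Skeletal Points

**Theorem 4:** Over all data sets in $\mathbb{R}^d$ and all values of $\varepsilon$ and MinPts for which every point is core, the suprema of
$$\frac{\mathrm{OPT}}{n/\mathit{MinPts}}\qquad\text{and}\qquad\frac{\mathrm{OPT}}{\mathrm{LP}}$$
are both $\Theta(d^2)$.

*Proof:* Giving every point the weight $1/\mathit{MinPts}$ is a fractional cover. So the first ratio is at most the second, and the second is at most $200d^2$ by Theorem 2.

For the lower bound let $d\ge400$ and $h=2\lfloor d/100\rfloor$. Take the $(1,1)$-instance whose targets are all large ranges. By Lemma 4, $\tau>|W|/4$. Apply Lemma 6 and pad the points to dimension $d$.

Let $\lambda$ be the total number of target points, and repeat each candidate point $\lambda$ times. This does not change the least size of a covering set, and now $n\le2\lambda|W|$. With $\mathit{MinPts}=\lambda h^2/2$ every point is core. Hence
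$$\mathrm{OPT}>\frac{|W|}{4}\ge\frac{h^2}{16}\cdot\frac{n}{\mathit{MinPts}} .\qquad∎$$

### D. Hardness of Approximation

Theorem 4 limits only those algorithms that are compared with the linear program. To limit all algorithms, we encode labels by small subsets of $W$. No small subset hits all large ranges. However, each large range can be made to meet the subsets of all but a few labels. The next lemma is the standard probabilistic construction of a disperser, with the parameters we need.

**Lemma 7:** For every $R\ge3$ one can construct, in deterministic time $R^{O(h^3)}$, sets $S_1,\dots,S_R\subseteq W$ such that

1. each $S_a$ has at most $6|W|(\ln R)/h^2$ elements, and
2. every large range is disjoint from fewer than $h^3$ of the sets $S_a$.

*Proof:* Put $f=h^2/2$ and $K=h^3$. Let each $S_a$ consist of $s=\lceil2|W|(\ln R)/f\rceil$ independent uniform draws from $W$. Then $s\le3|W|(\ln R)/f$, which is property 1.

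A fixed set of $f$ elements is disjoint from $S_a$ with probability at most $e^{-sf/|W|}\le R^{-2}$. Consider pairs $(F,A)$, where $F\subseteq W$ has $f$ elements and $A$ is a set of $K$ indices. Call such a pair *bad* if $F\cap S_a=\emptyset$ for every $a\in A$. Since $|W|\le4^h$, the expected number of bad pairs is at most
$$|W|^fR^KR^{-2K}\le(2/R)^K<1 .$$

There are $R^{O(h^3)}$ pairs. Given some of the draws, the probability that a pair is bad is either zero or a power of $1-f/|W|$. So the method of conditional expectations finds an outcome with no bad pair within the stated time. Every large range contains $f$ elements, so property 2 follows. ∎

A *label cover* instance is a bipartite graph whose vertices are variables. Each variable has a set of labels, and each edge has a set of allowed pairs of labels. A labeling *satisfies* an edge if it gives the edge an allowed pair. We use the following consequence of the PCP theorem [17] and the parallel repetition theorem [16], in the regular form due to Feige [15].

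> There is a constant $\gamma>0$ with the following property. Given a 3-CNF formula of size $m$ and an integer $\rho\ge1$, one can construct in time $m^{O(\rho)}$ a label cover instance with at most $7^\rho$ labels per variable, in which all variables of the same side have the same degree. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $2^{-\gamma\rho}$ fraction of the edges.

We may assume that the two sides $U,V$ have equal size. To arrange this, take $|V|$ copies of $U$ and $|U|$ copies of $V$, and put a copy of the instance between each copy of $U$ and each copy of $V$. The new graph is regular, and its edges are partitioned into copies of the old instance. So both guarantees are preserved.

**Theorem 5:** There is a constant $c>0$ such that the following holds for every fixed MinPts. If a polynomial time algorithm approximates skeletal points in $\mathbb{R}^d$ within $c\,d^2/\ln d$ for all sufficiently large $d$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. If a randomized polynomial time algorithm does so with probability at least $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. This holds even for data sets that form a single cluster of core points.

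*Proof:* Take a formula of sufficiently large size $m$, and put $h=2\lceil\log_2m\rceil^2$. Let $\rho$ be the least integer with
$$2^{-\gamma\rho}<\frac1{2h^6}, \tag{2}$$
and let $R=7^\rho$. Then $\ln R=O(\log h)$.

Construct the label cover instance, with labels in $\{1,\dots,R\}$ and $\nu$ variables on each side. We have $\nu=2^{O(\log m\log\log m)}\le2^h$. Take the sets $S_a$ from Lemma 7.

*The instance.* For a variable $v$ and a large range $F$, define the list
$$L_v(F)=\{\text{labels }a\text{ of }v:\ S_a\cap F=\emptyset\}.$$
By Lemma 7, it has fewer than $h^3$ labels.

We define a $(2,\nu)$-instance on the same variables. For every edge $uv$ and every pair of large ranges $F,F'$, make
$$(\{u\}\times F)\cup(\{v\}\times F')$$
a target if and only if $L_u(F)\times L_v(F')$ contains no allowed pair of $uv$.

*Satisfiable formulas.* Let $A$ be a labeling that satisfies all edges, and select $\{v\}\times S_{A(v)}$ for every variable $v$. Suppose that a target given by $uv,F,F'$ is missed. Then $A(u)\in L_u(F)$ and $A(v)\in L_v(F')$. This pair is allowed, contrary to the definition of a target. So
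$$\tau\le2\nu\cdot\frac{6|W|\ln R}{h^2}=\frac{12\,\nu|W|\ln R}{h^2}. \tag{3}$$

*Unsatisfiable formulas.* We claim that
$$\tau>\nu|W|/8 . \tag{4}$$
Suppose that $Z$ is a hitting set with $|Z|\le\nu|W|/8$, and write $Z_v=\{e\in W:(v,e)\in Z\}$. Call $v$ *cheap* if $|Z_v|\le|W|/4$. At most $\nu/2$ variables are not cheap. Each variable is incident with a $1/\nu$ fraction of the edges, so at least half of the edges join two cheap variables.

For each cheap variable $v$, use Lemma 4 to fix a large range $F_v$ disjoint from $Z_v$. If an edge $uv$ joins two cheap variables, then $Z$ misses $(\{u\}\times F_u)\cup(\{v\}\times F_v)$. This set is therefore not a target, so $L_u(F_u)\times L_v(F_v)$ contains an allowed pair.

Independently give each cheap variable a uniformly random label from its list, if the list is nonempty. Label all other variables arbitrarily. Each edge between cheap variables is satisfied with probability at least $h^{-6}$. So some labeling satisfies at least a $1/(2h^6)$ fraction of all edges. This contradicts (2), and proves (4).

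*The data set.* If there are no targets, then $\tau=0$, and by (4) the formula is satisfiable. Otherwise apply Lemma 6 to obtain a data set in dimension $d=50h$. Each target has at least $h^2$ candidates, so every point has at least $h^2$ neighbors. For large $m$, all points are therefore core, they form one cluster, and $\mathrm{OPT}=\tau$.

The ratio of the right side of (4) to the right side of (3) is
$$\frac{h^2}{96\ln R}.$$
Since $\ln R=O(\log h)$, this exceeds $c\,d^2/\ln d$ for a sufficiently small absolute constant $c$. An algorithm with that factor returns a cover of size at most $\nu|W|/8$ exactly when the formula is satisfiable.

The construction and the algorithm together take time $2^{O(h^3\log h)}=2^{\mathrm{polylog}\,m}$. The construction is deterministic, so both statements follow. ∎

## V. RELATED WORKS

Earlier work falls into four groups.

1. *Packing arguments.* Marathe et al. [4] showed that a maximal independent set approximates a minimum dominating set of a unit disk graph within 5. The generic algorithm of [1] rests on the same principle. Da Fonseca et al. [5] obtained the factor $4+\delta$ in the plane in linear time. Theorem 1 shows how the packing argument deteriorates with the dimension.

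2. *Approximation schemes in fixed dimension.* The shifting method gives any factor $1+\delta$ when $d$ is constant [6]. Cáceres, Kisfaludi-Bak and Odak [7] show, under Gap-ETH, that the running times obtained by shifting are optimal for a number of geometric problems. There is no conflict with Theorem 5, in which $d$ grows with the input.

3. *Rounding with nets.* Brönnimann and Goodrich [9] and Even, Rawitz and Shahar [10] round fractional covers in set systems of bounded VC-dimension. Their factor depends on OPT. Theorem 2 removes this dependence by working in cells, and Lemma 3 is a standard construction of approximating samples, as in [11]. The closest earlier lower bounds are those of Pach and Tardos [12] and of Kupavskii, Mustafa and Pach [13]. The latter prove that $\delta$-nets for halfspaces in $\mathbb{R}^d$ can require $\Omega((d/\delta)\log(1/\delta))$ points. Our set system, and the passage from rectangles through coordinatewise dominance to halfspaces, follow these two papers. Theorem 4 is essentially their bound transferred to domination by Lemma 6. Their results are combinatorial and do not limit arbitrary algorithms.

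4. *Hardness of covering.* Reductions from label cover to set cover go back to Lund and Yannakakis [14] and Feige [15]. The idea of reading a short list of labels from a few unselected vertices appears in the work of Dinur et al. on hypergraph vertex cover [18]. They use long codes, where we use a geometric set system and a disperser. Kumar, Arya and Ramesh [19] proved logarithmic hardness for abstract set systems whose sets pairwise share at most one element. Recent papers rule out constant factors for hitting boxes in $\mathbb{R}^3$ [20] and for hitting lines [21]. Those results concern particular families in fixed dimension, whereas Theorem 5 concerns the growth of the factor with the dimension.

## VI. CONCLUSIONS AND FUTURE WORKS

For fixed MinPts, and unless NP has quasi-polynomial time algorithms, the smallest polynomial time approximation factor for skeletal points in $\mathbb{R}^d$ lies between $\Omega(d^2/\log d)$ and $O(d^2)$. The exponential factor of the generic algorithm can be avoided, but a nearly quadratic one cannot.

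Two questions remain. The first is the factor $\log d$. Theorem 4 shows that it cannot be gained by comparing with the linear program. In Theorem 5 it is lost only in Lemma 7, where random sets must meet a range for nearly all labels.

The second is the running time. Algorithm 1 reads the whole data set and needs the solution of a linear program. We do not know whether a factor polynomial in $d$ can be reached in time nearly linear in $n$ and polynomial in $d$.
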